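# Ideal conic quadratic formulations for machine-job assignment with controllable processing times can need exponentially many cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convex hull of the machine-job assignment problem with controllable processing times, in the space of the assignment, compression and individual cost variables. For every rational cost exponent greater than one, we give an instance with one machine and $n\ge16$ identical jobs for which every exact extended formulation has at least $(8/3)^{\lfloor n/4\rfloor}$ conic quadratic constraints. The bound holds whatever the dimensions of the cones and however many linear inequalities are used. On the same instances, semidefinite constraints must have superpolynomial total order, again with unlimited linear inequalities.

*Keywords:* Perspective reformulation; Conic quadratic integer programming; Extended formulations

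## 1. Introduction

We consider a machine-job assignment problem in which jobs can be shortened at a convex cost. Aktürk, Atamtürk and Gürel [1] model the cost of a compression $y$ by $y^{a/b}\le t$ and use the assignment variable $x$ to strengthen this inequality to $y^a\le t^bx^{a-b}$. They prove that the strengthening gives the convex hull for one machine-job pair, and they express it with $O(\log a)$ conic quadratic constraints. This perspective reformulation (see also [2,3]) makes no use of the machine capacities. The natural next step is to convexify all jobs of one machine together with its capacity constraint. We ask how many nonlinear constraints this step takes.

We do not count linear inequalities, because a branch-and-cut algorithm can add them as needed and because the known positive results have this form. Wei, Gómez and Küçükyavuz [4] show that, for separable costs, constraints on the binary variables alone require only linear inequalities in addition to the perspective terms. Wei et al. [5] show that one small semidefinite constraint and a polytope describe the convex hull for any convex quadratic function of otherwise unconstrained variables with indicators. With linear costs, the convex hull for one machine is a polyhedron. One may therefore hope that a few cones and enough linear inequalities also suffice for power costs.

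In this paper we show that a single capacity constraint rules this out. Fix a rational exponent greater than one and take $n$ identical jobs. Let $2\le r\le n/2$, and suppose that $r$ jobs fill the machine at a compression strictly between its bounds. Then every exact formulation of the convex hull by linear and conic quadratic constraints has at least $(2\lfloor n/r\rfloor/3)^r$ cones. If no more than $r$ jobs fit, this matches, up to a factor $2^{O(r)}$, the disjunctive formulation [6] that enumerates all feasible sets of jobs. For quadratic costs the jobs need not be identical.

Semidefinite constraints do not remove the difficulty. On the same instances their total order must be $r^{\Omega(\log r/\log\log r)}$. We obtain this from a theorem of Lee, Raghavendra and Steurer [7], through a reduction that eliminates the linear inequalities. Combined with a recent preprint on matchings [8], the reduction gives $2^{\Omega(r^{1/4})}$.

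Strong lower bounds are known for linear and semidefinite formulations of polytopes [7–9], including knapsack polytopes [10,11]. These count all constraints, and by themselves give nothing when linear inequalities are free. Fawzi [12], Averkov [13] and Saunderson [14] prove that certain convex sets have no conic quadratic formulation at all, whereas our sets always have one. For weighted geometric means, Wang [15] gives a lower bound on the number of three-dimensional cones that is linear in the dimension. We know of no earlier superlinear bound on the number of nonlinear constraints for the set studied here.

Our proofs borrow three ideas. We use the factorization of Gouveia, Parrilo and Thomas [16], and the use made in [12–14] of the fact that the proper faces of a second-order cone are rays. Our counting step is a variant of the covering bound for unique disjointness [9], with an induction in the spirit of Kaibel and Weltge [17]. The new ingredient is a family of faces on which many sets of jobs are optimal at different prices of machine time.

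All results concern the exact convex hull, with one cost variable per job as in [1]. Exactness is essential, since conic quadratic constraints have arbitrarily accurate polyhedral approximations. We make no claim about projections that aggregate the costs or drop the compression variables.

Section 2 defines the convex hull and its formulations. Section 3 treats conic quadratic formulations, and Section 4 treats semidefinite ones.

## 2. Problem definition

### 2.1. The convex hull for one machine

Consider a machine with capacity $c>0$ and $n$ jobs. Job $j$ has regular processing time $p_j$, compression bounds $0\le\ell_j<u_j<p_j$, and a rational exponent $q_j>1$. Let $K$ be the convex hull of the points $(x,y,t)\in\{0,1\}^n\times\mathbb R^n\times\mathbb R^n$ satisfying

$$\sum_{j=1}^n(p_jx_j-y_j)\le c,\qquad \ell_jx_j\le y_j\le u_jx_j,\qquad y_j^{q_j}\le t_j,\quad j=1,\dots,n.$$

A *formulation* of $K$ is a representation

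$$K=\pi(Q),\qquad Q=\{v: A_h(v)\in\mathcal C_h,\ h=1,\dots,M\},$$

where $\pi$ and the $A_h$ are affine maps with real coefficients and the $\mathcal C_h$ are closed convex semialgebraic cones. Constraint $h$ is *linear* if $\mathcal C_h=\mathbb R_+$ and *nonlinear* otherwise. An equation is written as two linear constraints.

We call a pointed cone *strictly convex* if each of its nonempty proper faces is the origin or a ray. Second-order cones of every dimension are strictly convex. So are the power cones $\{|y|^a\le t^bx^{a-b},\ t,x\ge0\}$ with integers $a>b>0$.

Fixing assignment variables at zero defines a face of the convex hull and takes only linear constraints. Hence a lower bound remains valid when further jobs or machines are added.

### 2.2. Schedules and groups

It is convenient to work with the actual processing time $s_j=p_j-y_j$, which ranges over $I_j=[p_j-u_j,\,p_j-\ell_j]$. Its cost is $\varphi_j(s)=(p_j-s)^{q_j}$, and $\varphi_j''>0$ on $\operatorname{int}I_j$. For $s\in I_j$ and $\tau\in\operatorname{int}I_j$ let

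$$D_j(s,\tau)=\varphi_j(s)-\varphi_j(\tau)-\varphi_j'(\tau)(s-\tau).$$

This quantity is nonnegative, and it is zero only for $s=\tau$.

A *schedule* $(S,s)$ consists of a set $S$ of jobs and times $s_j\in I_j$, $j\in S$, whose idle time $L=c-\sum_{j\in S}s_j$ is nonnegative. We identify it with the corresponding point of $K$ in which $t_j=y_j^{q_j}$ for all $j$. The schedules form a compact set.

Given $k_j>0$, $\tau_j\in\operatorname{int}I_j$ and $\gamma_j\in\mathbb R$, consider

$$\omega(S,s)=L+\sum_{j\in S}\bigl(k_jD_j(s_j,\tau_j)+\gamma_j\bigr).\tag{1}$$

This is the value of an affine function of $(x,y,t)$: the terms $\varphi_j(s_j)$, $s_j$ and $1$ of job $j$ are replaced by $t_j$, $p_jx_j-y_j$ and $x_j$. Every $t_j$ has a positive coefficient, so the minimum of $\omega$ over $K$ is attained at a schedule.

**Lemma 1.** *Let $\omega^0$ be of the form (1) with $\tau=\bar s$ and $\gamma=0$. There is $\varepsilon_0>0$ such that every affine function sufficiently close to $\omega^0$ exceeds $\varepsilon_0$ on all schedules $(S,s)$ with $\sum_{j\in S}\bar s_j\ne c$.*

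**Proof.** If $\omega^0(S,s)=0$, then $L=0$ and $s_j=\bar s_j$ for $j\in S$, so $\sum_{j\in S}\bar s_j=c$. Thus $\omega^0$ is positive on the schedules in question, and these form a compact set. $\square$

For $r\ge2$ let $H=\{\sigma\in\mathbb R^r:\sum_i\sigma_i=c\}$. Disjoint nonempty sets of jobs $G_1,\dots,G_r$ form a *grouping* if

$$\Omega=\{\sigma\in H:\ \sigma_i\in\operatorname{int}I_j\text{ for all }i\text{ and all }j\in G_i\}$$

is nonempty. Any choice of one job per group can then fill the machine. We call a group *compatible* if all its jobs have exponent 2, or if all its jobs have the same $p_j$ and the same $q_j$. In either case $D_j$ is given by the same formula for all jobs of the group.

### 2.3. Local factorization

The next lemma is a local form of the factorization theorem of [16].

**Lemma 2.** *Fix a formulation of $K$. Let $P(z,\cdot):\Omega'\to K$ be finitely many semialgebraic maps, indexed by $z$, on a nonempty open semialgebraic subset $\Omega'$ of an affine space. There are an open ball $U\subseteq\Omega'$, faces $F_h$ of $\mathcal C_h$, and analytic maps $A_h(z,\cdot):U\to F_h$ with the following properties.*

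*(a) Each $A_h(z,\cdot)$ is identically zero or nowhere zero.*

*(b) For every affine function $\omega$ with $\min_K\omega=0$ there are linear functionals $\beta_h$, nonnegative on $F_h$, such that*

$$\omega(P(z,\sigma))=\sum_{h=1}^M\langle\beta_h,A_h(z,\sigma)\rangle\qquad\text{for all }z\text{ and all }\sigma\in U.\tag{2}$$

**Proof.** We use two standard facts [18]: a surjective semialgebraic map has a semialgebraic section, and a semialgebraic map on an open set is analytic on a dense open subset. Choose semialgebraic maps $v(z,\cdot):\Omega'\to Q$ with $\pi(v(z,\sigma))=P(z,\sigma)$, and put $A_h(z,\sigma)=A_h(v(z,\sigma))$. Take a ball on which all these maps are analytic. Shrink it to avoid the zeros of those that do not vanish identically. This gives (a).

Let $F_h$ be the smallest face of $\mathcal C_h$ containing $A_h(Q)$. Replacing each $\mathcal C_h$ by $F_h$ leaves $Q$ unchanged. A relative interior point of $Q$ is mapped into the relative interior of every $F_h$. Hence conic duality holds, with dual attainment, for minimizing $\omega\circ\pi$ over $Q$. An optimal dual solution satisfies $\omega(\pi(v))=\sum_h\langle\beta_h,A_h(v)\rangle$, which gives (b). $\square$

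## 3. Conic quadratic formulations

In this section we prove our main result.

**Proposition 1.** *Let $G_1,\dots,G_r$ be a grouping with compatible groups. Every formulation of $K$ whose nonlinear constraints use strictly convex cones has at least*

$$\prod_{i=1}^r\frac{2|G_i|}{3}$$

*nonlinear constraints.*

We may delete the jobs outside the groups. Let $Z=G_1\times\dots\times G_r$. For $z\in Z$ and $\sigma\in\Omega$, let $P(z,\sigma)$ be the schedule that processes job $z_i$ for time $\sigma_i$, $i=1,\dots,r$.

A *box* $B=B_1\times\dots\times B_r$ is given by sets $B_i\subseteq G_i$. We call $z\in Z$ a *neighbor* of $B$ if $z_i\notin B_i$ for exactly one $i$. We first construct faces of $K$ that contain a schedule for every member and every neighbor of a box. We then show that these faces limit the sharing of cones, and finally we count.

### 3.1. Faces with two prices of machine time

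For $\sigma\in H$ and $\delta\in\mathbb R^r$ write

$$\eta=\sum_{i=1}^r\delta_i,\qquad \sigma^i=\sigma-\delta+\eta e_i\in H,$$

where $e_i$ is the $i$th unit vector.

**Lemma 3.** *Let $U\subseteq\Omega$ be an open ball of $H$ and let $B$ be a nonempty box. There is a nonempty open set $\Theta\subseteq H\times\mathbb R^r$ with the following property. For every $(\sigma,\delta)\in\Theta$, the points $\sigma,\sigma^1,\dots,\sigma^r$ lie in $U$, and there is an affine function $\omega$, nonnegative on $K$, such that*

*(a) for $z\in B$, the function $\omega(P(z,\cdot))$ vanishes at $\sigma$ and nowhere else;*

*(b) for each neighbor $z$ of $B$ with $z_i\notin B_i$, we have $\omega(P(z,\sigma^i))=0$.*

**Proof.** Let $\sigma\in U$, and let $\delta$ be small with positive entries. For $j\in G_i$ put

$$\tau_j=\begin{cases}\sigma_i,&j\in B_i,\\ \sigma_i+\eta,&j\notin B_i,\end{cases}\qquad \tau_j'=\tau_j-\delta_i,\qquad k_j=\frac{\eta}{\varphi_j'(\tau_j)-\varphi_j'(\tau_j')}>0.$$

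The difference $k_jD_j(s,\tau_j')-k_jD_j(s,\tau_j)$ is affine in $s$ with slope $\eta$. It is negative at $\tau_j'$ and positive at $\tau_j$. Therefore

$$k_jD_j(s,\tau_j')=k_jD_j(s,\tau_j)+\eta(s-\mu_j)\quad\text{for some }\mu_j\in(\tau_j',\tau_j).\tag{3}$$

By compatibility, $\mu_j$ has a common value $\bar\mu_i<\sigma_i$ for all $j\in B_i$. Put $\Delta=c-\sum_i\bar\mu_i>0$ and

$$\gamma_j=\begin{cases}0,&j\in B_i,\\ \eta(\Delta+\bar\mu_i-\mu_j),&j\in G_i\setminus B_i.\end{cases}$$

Let $\omega$ be the function (1) with these data.

Consider a schedule with one job from each group, and let $d$ be the number of its jobs outside $B_1\cup\dots\cup B_r$. If $d=0$, then

$$\omega(S,s)=L+\sum_{j\in S}k_jD_j(s_j,\tau_j).$$

This is nonnegative, and it vanishes exactly when the times are $\sigma$. This proves (a).

For general $d$, the choice of $\gamma$ gives $\sum_{j\in S}(\eta\mu_j+\gamma_j)=\eta(c-\Delta)+\eta\Delta d$. Substituting (3) into (1), we obtain

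$$\omega(S,s)=(1+\eta)L+\sum_{j\in S}k_jD_j(s_j,\tau_j')+\eta\Delta(d-1).$$

This is nonnegative for $d\ge1$. If $d=1$ and the exceptional job is in $G_i$, then the times $\tau_j'$ form the vector $\sigma^i$. They fill the machine, so (b) follows.

It remains to handle schedules that do not have exactly one job from each group. Because $c>0$, an equation $\sum_in_i\sigma_i=c$ holds on all of $H$ only if every $n_i$ is 1. We may thus choose $\bar\sigma\in U$ with $\sum_in_i\bar\sigma_i\ne c$ for all other integer vectors with $0\le n_i\le|G_i|$.

Let $\sigma\to\bar\sigma$, $\eta\downarrow0$ and $\delta/\eta\to(1/r,\dots,1/r)$. For $j\in G_i$ we then have

$$\tau_j\to\bar\sigma_i,\qquad k_j\to r/\varphi_j''(\bar\sigma_i),\qquad\gamma_j\to0.$$

By Lemma 1, $\omega$ is positive on the remaining schedules whenever $\eta>0$ and $(\sigma,\eta,\delta/\eta)$ lies in a sufficiently small neighborhood of this limit. For a small enough neighborhood, $\sigma$ and all $\sigma^i$ also lie in $U$. These conditions define the nonempty open set $\Theta$. $\square$

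### 3.2. Sharing of cones

Fix a formulation as in Proposition 1, and apply Lemma 2 to the maps $P(z,\cdot)$, $z\in Z$. Define the *support* of constraint $h$ as

$$\mathcal S_h=\{z\in Z: A_h(z,\cdot)\text{ is nowhere zero on }U\}.$$

**Lemma 4.** *For every box $B$ and every $z\in B$, there is a nonlinear constraint whose support contains $z$ and no neighbor of $B$.*

**Proof.** For $z'\in\mathcal S_h$ let $\hat A_h(z',\cdot)=A_h(z',\cdot)/\|A_h(z',\cdot)\|$. This map is analytic on $U$. Say that constraint $h$ *turns* if $z\in\mathcal S_h$ and $\hat A_h(z,\cdot)$ is not constant. A linear constraint does not turn. Suppose, for a contradiction, that the support of every turning constraint contains a neighbor of $B$.

Take $(\sigma,\delta)\in\Theta$ and $\omega$ from Lemma 3, and expand $\omega$ as in (2). All terms of (2) are nonnegative. Since $r\ge2$, the ball $U$ has more than one point. By Lemma 3(a), there is therefore an $h$ such that $\langle\beta_h,A_h(z,\cdot)\rangle$ is zero at $\sigma$ and positive at another point of $U$. This constraint turns. Moreover, the zeros of $\beta_h$ in $F_h$ form a proper face of $\mathcal C_h$ that contains $A_h(z,\sigma)\ne0$. By strict convexity this face is a ray.

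By supposition, $\mathcal S_h$ contains a neighbor $z'$ of $B$, say with $z_i'\notin B_i$. By Lemma 3(b), the nonzero vector $A_h(z',\sigma^i)$ lies on the same ray. Thus

$$\hat A_h(z,\sigma)=\hat A_h(z',\sigma^i).\tag{4}$$

We have shown that $\Theta$ is covered by the solution sets of finitely many equations (4), each with a turning constraint $h$. These sets are closed in $\Theta$, so one of them has an interior point.

The affine map $(\sigma,\delta)\mapsto(\sigma,\sigma^i)$ from $H\times\mathbb R^r$ to $H\times H$ is onto, because $\sigma^i=\sigma-\delta$ when $\eta=0$. It is therefore an open map. Hence this equation holds for all $(\sigma,\sigma^i)$ in a product $U_1\times U_2$ of nonempty open subsets of $U$.

Fixing $\sigma^i$ shows that $\hat A_h(z,\cdot)$ is constant on $U_1$. By analyticity it is constant on $U$, although $h$ turns. This is the desired contradiction. $\square$

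### 3.3. Counting the supports

For $\mathcal S\subseteq Z$ let $W(\mathcal S,B)=|\mathcal S\cap B|$ if $\mathcal S$ contains no neighbor of $B$, and let $W(\mathcal S,B)=0$ otherwise.

**Lemma 5.** *Put each job of $G_i$ into $B_i$ independently with probability $2/3$, for all $i$. Then $\mathbb E\,W(\mathcal S,B)\le1$ for every $\mathcal S\subseteq Z$.*

**Proof.** We use induction on $r$. For $r=0$ the set $Z$ has one element and the claim is clear.

For $r\ge1$ write $B=B'\times B_r$. Let $\mathcal S^j=\{z':(z',j)\in\mathcal S\}$ for $j\in G_r$, and let $\mathcal S^{B_r}=\bigcup_{j\in B_r}\mathcal S^j$. We show that, for fixed $B_1,\dots,B_{r-1}$,

$$\mathbb E_{B_r}W(\mathcal S,B)\le\mathbb E_{B_r}W(\mathcal S^{B_r},B').\tag{5}$$

The lemma then follows by averaging over $B_1,\dots,B_{r-1}$ and applying the induction hypothesis for each fixed $B_r$.

Let $J$ be the set of $j\in G_r$ for which $\mathcal S^j$ contains a neighbor of $B'$. Fix $z'\in B'$, and let $J'=\{j:z'\in\mathcal S^j\}$ and $m=|J'|$. We compare the contribution of the points $(z',j)$ to the left side of (5) with the contribution of $z'$ to the right side.

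If $\mathcal S$ contains no neighbor of $B$, then $B_r\cap J=\emptyset$ and $J'\subseteq B_r$. The contribution to the left side is thus zero if $m=0$ or $J\cap J'\ne\emptyset$. Otherwise it is at most $3^{-|J|}\,m(2/3)^m$.

The point $z'$ is counted on the right side exactly when $B_r\cap J=\emptyset$ and $B_r\cap J'\ne\emptyset$. For disjoint $J$ and $J'$ this has probability $3^{-|J|}(1-3^{-m})$.

It remains to check that $m2^m\le3^m-1$. Equality holds for $m=1,2$. From $m=2$ on, increasing $m$ by one multiplies the left side by at most 3 and the right side by more than 3. $\square$

**Proof of Proposition 1.** By Lemma 4, every box satisfies $|B|\le\sum_hW(\mathcal S_h,B)$, where the sum is over the nonlinear constraints. Take expectations as in Lemma 5. The left side has mean $\prod_i(2|G_i|/3)$, and each term on the right has mean at most 1. $\square$

### 3.4. Tightness and examples

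**Proposition 2.** *Consider $n$ identical jobs with data $p,\ell,u$ and exponent $a/b>1$. Let $N$ be the least number of cones in a formulation of $K$ by linear and conic quadratic constraints. If $2\le r\le n/2$ and $r(p-u)<c<r(p-\ell)$, then*

$$N\ge\bigl(\tfrac23\lfloor n/r\rfloor\bigr)^r.$$

*If also $c<(r+1)(p-u)$, then $N=O\bigl(r(en/r)^r\log a\bigr)$. In that case $N=\Theta(n^r)$ for fixed $r$ and fixed exponent.*

**Proof.** For the lower bound, apply Proposition 1 to $r$ groups of $\lfloor n/r\rfloor$ jobs, with $\sigma_i=c/r$.

For the upper bound we use the disjunctive formulation [6]. For each job set $S$ that admits a schedule, introduce $\lambda_S\ge0$ and $y_j^S,t_j^S\ge0$, $j\in S$, subject to

$$\sum_{j\in S}(p\lambda_S-y_j^S)\le c\lambda_S,\qquad \ell\lambda_S\le y_j^S\le u\lambda_S,\qquad (y_j^S)^a\le(t_j^S)^b\lambda_S^{a-b}.$$

Add the constraints

$$\sum_S\lambda_S=1,\qquad x_j=\sum_{S\ni j}\lambda_S,\qquad y_j=\sum_{S\ni j}y_j^S,\qquad t_j\ge\sum_{S\ni j}t_j^S.$$

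A block with $\lambda_S>0$ is $\lambda_S$ times a feasible point with job set $S$, and a block with $\lambda_S=0$ has $y^S=0$. Hence the system describes $K$.

Every such $S$ has at most $r$ jobs, so there are at most $(en/r)^r$ blocks. Each power inequality takes $O(\log a)$ conic quadratic constraints by [1, Proposition 2]. $\square$

**Example.** Let $p=1$, $\ell=0$, $u=1/2$, $c=n/5$ and $n\ge16$. Then $r=\lfloor n/4\rfloor$ satisfies $r/2<c<r$, and $N\ge(8/3)^{\lfloor n/4\rfloor}$ for every rational exponent greater than one. With 200 jobs and quadratic costs, the reformulation of [1] has 200 cones, while the convex hull needs more than $10^{21}$.

For quadratic costs every group is compatible, so the bound does not depend on symmetry in the data. If $c/r\in\operatorname{int}I_j$ for at least $gr$ jobs, where $r\ge2$ and $g\ge1$ are integers, then at least $(2g/3)^r$ cones are needed.

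## 4. Semidefinite formulations

We now allow linear matrix inequalities, which we combine into one block diagonal constraint of total order $R$. Linear constraints remain free. Compatibility of the groups is not needed in this section.

### 4.1. Eliminating the linear constraints

The *psd rank* of a nonnegative matrix $(M_{zT})$ is the least order of positive semidefinite matrices $A_z,\beta_T$ with $M_{zT}=\langle\beta_T,A_z\rangle$. We write $z(T)=\sum_{i\in T}z_i$.

**Proposition 3.** *Let $Y\subseteq\{0,1\}^m$ be the nonempty set of binary solutions of a system of linear equations. Let $\mathcal T$ be a family of subsets of $\{1,\dots,m\}$ with $z(T)\ge1$ for all $z\in Y$ and $T\in\mathcal T$. Suppose that there is a grouping with $r\ge2m^2$ groups of at least two jobs each. If $K$ has a formulation by linear constraints and a semidefinite constraint of order $R$, then the matrix $(z(T)-1)_{z\in Y,\,T\in\mathcal T}$ has psd rank at most $R$.*

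**Proof.** We construct supporting functions that are nearly tight for all $z\in Y$ at once. The linear constraints can contribute almost nothing to such functions.

*Step 1: encoding $Y$ by the capacity.* For each ordered pair $i\ne i'$ in $\{1,\dots,m\}$, add binary variables $z_{ii'}$ and $z'_{ii'}$ with

$$z_i+z_{i'}=2z_{ii'}+z'_{ii'}.\tag{6}$$

This forces $z_{ii'}=z_iz_{i'}$. After adding variables fixed at zero, we may regard $Y$ as a subset of $\{0,1\}^r$. Let $T'$ index the variables $z_{ii'}$ with $i,i'\in T$. Then

$$z(T\cup T')=z(T)^2\qquad\text{for }z\in Y.\tag{7}$$

A generic linear combination of the equations gives a single equation $\sum_ig_iz_i=g_0$ whose binary solution set is $Y$.

Keep two jobs of each group, named $(i,0)$ and $(i,1)$, and delete all other jobs. Scale the equation so that $\sum_{i=0}^r|g_i|<c/2$ and so that

$$\Omega'=\Bigl\{\sigma:\ \sum_i\sigma_i=c-g_0,\quad \sigma_i\in\operatorname{int}I_{(i,0)},\quad \sigma_i+g_i\in\operatorname{int}I_{(i,1)}\text{ for all }i\Bigr\}$$

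is nonempty. For $z\in Y$ let $S_z=\{(i,z_i):1\le i\le r\}$. For $\sigma\in\Omega'$ let $P(z,\sigma)$ be the schedule that processes job $(i,z_i)$ for time $\sigma_i+g_iz_i$. It has no idle time.

Apply Lemma 2 to these maps to obtain a ball $U$. Choose a generic $\bar\sigma\in U$, and put $\bar s_{(i,0)}=\bar\sigma_i$ and $\bar s_{(i,1)}=\bar\sigma_i+g_i$. We claim that

$$\sum_{j\in S}\bar s_j=c\quad\text{only if}\quad S=S_z\text{ for some }z\in Y.\tag{8}$$

Genericity excludes every $S$ that does not meet all groups in the same number of jobs. The empty set has sum zero, and the set of all jobs has sum $2(c-g_0)+\sum_{i\ge1}g_i>c$. For a set with one job per group, the condition in (8) is $\sum_ig_iz_i=g_0$. This proves the claim.

*Step 2: nearly tight supporting functions.* Fix $T\in\mathcal T$ and $\varepsilon>0$. Let $\alpha_j=1$ for $j=(i,1)$ with $i\in T$, and $\alpha_j=0$ otherwise. Let $w_j=1$ for $j=(i,1)$ with $i\in T\cup T'$, and $w_j=\varepsilon$ otherwise. For small $\eta>0$ define

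$$\omega_\eta(S,s)=L+\sum_{j\in S}\frac{2}{w_j\varphi_j''(\bar s_j)}\,D_j(s_j,\bar s_j+\eta\alpha_j).$$

Let $z\in Y$. For bounded $\xi$ with $\sum_{j\in S_z}\xi_j=0$, Taylor's theorem gives

$$\omega_\eta(S_z,\bar s+\eta\xi)=\eta^2\sum_{j\in S_z}\frac{(\xi_j-\alpha_j)^2}{w_j}+O(\eta^3).\tag{9}$$

The sum equals $z(T)$ at $\xi=0$. By the Cauchy–Schwarz inequality and (7), its minimum subject to $\sum_j\xi_j=0$ is

$$\rho(z)=\frac{\bigl(\sum_{j\in S_z}\alpha_j\bigr)^2}{\sum_{j\in S_z}w_j}=\frac{z(T)^2}{z(T)^2+\varepsilon(r-z(T)^2)}\in[1-\varepsilon r,\,1].$$

The lower estimate uses $z(T)\ge1$.

Let $s$ minimize $\omega_\eta$ among the schedules with job set $S_z$. Its value is $O(\eta^2)$ by (9). All terms of $\omega_\eta$ are nonnegative and $\varphi_j''(\bar s_j)>0$, so $s_j=\bar s_j+O(\eta)$. The partial derivatives of $\omega_\eta$ at $s$ then tend to $-1$, so $s$ has no idle time when $\eta$ is small. Hence the minimizer is $P(z,\sigma_z^\eta)$ with $\sigma_z^\eta\to\bar\sigma$, and by (9) its value is $\eta^2\rho(z)+O(\eta^3)$.

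Let $\rho=\min_{z\in Y}\rho(z)$. By (8) and Lemma 1, $\omega_\eta$ stays above a positive constant on all other job sets. Thus $\min_K\omega_\eta=\eta^2\rho+O(\eta^3)$. The function $\omega=(\omega_\eta-\min_K\omega_\eta)/\eta^2$ has minimum zero on $K$. As $\eta\to0$, it satisfies

$$\omega(P(z,\sigma_z^\eta))\le\varepsilon r+o(1),\qquad \omega(P(z,\bar\sigma))=z(T)-\rho+o(1).\tag{10}$$

*Step 3: the factorization.* Expand $\omega$ as in (2), with the semidefinite constraint numbered 1. The face $F_1$ consists of the positive semidefinite matrices with range in a fixed subspace. After compressing $\beta_1$ to that subspace, we may assume $\beta_1\succeq0$.

Let $\Lambda(z,\sigma)$ be the sum of the terms of the linear constraints. For such a constraint, $A_h(z,\cdot)$ is either zero or continuous and positive. There are finitely many of these functions, so for small $\eta$ they all satisfy $A_h(z,\bar\sigma)\le2A_h(z,\sigma_z^\eta)$. Therefore

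$$0\le\Lambda(z,\bar\sigma)\le2\Lambda(z,\sigma_z^\eta)\le2\omega(P(z,\sigma_z^\eta))\le2\varepsilon r+o(1).$$

Put $A_z=A_1(z,\bar\sigma)$. These matrices do not depend on $T$, $\varepsilon$ or $\eta$. By (10), for small $\eta$,

$$\bigl|\langle\beta_1,A_z\rangle-(z(T)-1)\bigr|\le3\varepsilon r\qquad\text{for all }z\in Y.$$

Finally, compress $\beta_1$ to the range of $\sum_zA_z$, which does not change these inner products. Since $\langle\beta_1,\sum_zA_z\rangle$ is bounded, the compressed matrices stay bounded as $\varepsilon\to0$. Any limit point $\beta_T\succeq0$ satisfies $\langle\beta_T,A_z\rangle=z(T)-1$ for all $z\in Y$. $\square$

### 4.2. Lower bounds on the order

We apply Proposition 3 to two known results.

**(A)** The following is a consequence of [7, Theorem 1.5]. There is a constant $\alpha>0$ with this property. For large $\nu$ and every space $V$ of real functions on $\{0,1\}^\nu$ with $\dim V\le\nu^{\alpha\log\nu/\log\log\nu}$, there is an unsatisfiable 3-CNF formula whose number of violated clauses, minus one, is not a sum of squares of functions in $V$.

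**(B)** The preprint [8] proves the following. Fix $0<\theta<1$. The matrix with entries $|M\cap E(O,\bar O)|-1+\theta$, indexed by the perfect matchings $M$ and the odd vertex sets $O$ of the complete graph on an even number $\nu$ of vertices, has psd rank $2^{\Omega(\nu)}$. Here $E(O,\bar O)$ is the set of edges leaving $O$.

**Proposition 4.** *Suppose that there is a grouping with $r$ groups of at least two jobs each. Every formulation of $K$ by linear constraints and semidefinite constraints of total order $R$ has $R\ge r^{\Omega(\log r/\log\log r)}$. Using (B), it has $R\ge2^{\Omega(r^{1/4})}$.*

**Proof.** For the first bound, take $\nu$ Boolean variables, and for each possible clause add a variable that indicates its violation. An indicator is a product of at most three literals, so it is enforced by at most two equations like (6). This defines a set $Y$ with $m=O(\nu^3)$, whose points correspond to the truth assignments. Let $\mathcal T$ consist of the unsatisfiable sets of clauses. We can choose $\nu=\Omega(r^{1/6})$ with $r\ge2m^2$.

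Proposition 3 gives

$$z(T)-1=\langle\beta_T,A_z\rangle=\bigl\|\beta_T^{1/2}A_z^{1/2}\bigr\|_F^2.$$

This is a sum of squares of functions in the span of the $R^2$ entries of $A_z^{1/2}$. Add the clause indicators to this span. They equal their own squares, so formulas with repeated clauses are covered as well. By (A), $R^2+O(\nu^3)>\nu^{\alpha\log\nu/\log\log\nu}$, which gives the first bound.

For the second bound, let $Y$ be the set of perfect matchings, defined by the degree equations in $m=\binom\nu2$ variables. Let $\mathcal T$ consist of the odd cuts, each of which meets every perfect matching. We can choose an even $\nu=\Omega(r^{1/4})$ with $r\ge2m^2$. Adding a positive constant to a matrix raises its psd rank by at most one. Proposition 3 and (B) thus give $R+1\ge2^{\Omega(\nu)}$. $\square$

Both bounds apply to the example of Section 3.4 with $r=\lfloor n/4\rfloor$. A description of the kind given in [5], with one semidefinite constraint of polynomial order and a polyhedron, therefore does not exist for these instances.
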